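# The growth number, ε-entropy and the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The growth number of a set $M\subset\mathbb R^m$ is the largest number of orthants met by a translate of $M$. We determine how large the ε-entropy of the part of $M$ in the unit ball can be when this number is at most $2^n$, where $1\le n\le m$ and $0<\varepsilon\le 1/2$. Over all unconditional norms the exact order is
$$n\left(\log 1/\varepsilon+\log^*\min\{n,m/n\}\right),$$
where $\log^*$ is the iterated logarithm. In particular, the bound $cn\log 1/\varepsilon$, stated by Maiorov in his study of the ridge function manifold, is false. The iterated logarithm disappears if the norm is also invariant under permutations of coordinates: the covering number is then at most $(c/\varepsilon)^n$. It disappears for every norm if orthants are counted in all linear coordinate systems. As a consequence, we obtain sharp inequalities of Carl's type between approximation by $2^n$ points and approximation by sets of growth number $2^n$.

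**Keywords** ε-entropy · Growth number · Unconditional norm · Iterated logarithm · Nonlinear widths

**Mathematics Subject Classifications (2020)** 41A46 · 46B07 · 52C17 · 05D40

## 1 Introduction and main results

Let $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$, and apply this function to vectors coordinatewise. The *growth number* of a set $M\subset\mathbb R^m$ is
$$\mathrm{Gr}(M)=\max_{a\in\mathbb R^m}\left|\{\operatorname{sgn}(x-a):\ x\in M\}\right|.$$

Let $l_B^m$ be the space $\mathbb R^m$ with a norm $\|\cdot\|$ whose unit ball is $B$. We call $B$ *unconditional* if it is invariant under changes of signs of coordinates. In this case $|x|\le|y|$ coordinatewise implies $\|x\|\le\|y\|$. We call $B$ *symmetric* if it is unconditional and invariant under permutations of coordinates. For a bounded set $F$, let $N_\varepsilon(F,l_B^m)$ be the least number of closed balls of radius ε with centers in $F$ that cover $F$. The ε-entropy is $H_\varepsilon=\log N_\varepsilon$, with logarithms to base 2.

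These quantities belong to the two classical ways of measuring a nonlinear approximating family. The entropy of Kolmogorov and Tikhomirov [5] can be compared directly with that of the class to be approximated, but it depends on the norm and is often hard to estimate. The count of sign vectors, used by Vitushkin [12] and Warren [13], involves no norm and can often be estimated algebraically.

Maiorov [6, Theorem 2.1] proposed a general principle connecting the two: for every unconditional $B$, every set $M$ and $0<\varepsilon<1/2$,
$$H_\varepsilon(M\cap B,l_B^m)\le c\,\log \mathrm{Gr}(M)\,\log\frac1\varepsilon. \tag{1}$$
It is the basis of his entropy estimates for polynomial manifolds and for sums of ridge functions. Its proof [6, Lemma 2.3] uses the claim that the part of $B$ in one orthant lies in a single ball of radius $2/3$. This holds for the cube, but fails for the Euclidean ball, in which two coordinate vectors are at distance $\sqrt2$.

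The known entropy bounds in terms of combinatorial dimensions [3, 8, 11] do not decide whether (1) is true. They concern norms of $L_q$ type, and assume either uniform boundedness or control of the dimension on all scales. The bounds of [14] for sets with few components in their affine sections are Euclidean and depend on the ambient dimension.

In this paper we show that (1) is false and find the correct inequality. Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a number not exceeding 1. In Theorems 1.1–1.3, $m$ and $n$ are integers with $1\le n\le m$, and $0<\varepsilon\le1/2$.

**Theorem 1.1** *Put $\mu=\min\{n,m/n\}$.*

1. *If $B$ is unconditional and $\mathrm{Gr}(M)\le2^n$, then*
$$H_\varepsilon(M\cap B,l_B^m)\le n\left(\log\frac1\varepsilon+\log^*\mu+c\right). \tag{2}$$
2. *For every $\delta>0$ there is $\mu_0$ with the following property. If $\mu\ge\mu_0$, then there exist an unconditional $B\subset\mathbb R^m$ and a finite set $M\subset B$ such that $\mathrm{Gr}(M)\le2^n$, distinct points of $M$ are at distance at least $3/4$, and*
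$$H_\varepsilon(M,l_B^m)=\log|M|\ge\left(\tfrac12-\delta\right)n\log^*\mu. \tag{3}$$
3. *Consequently, with the supremum over all unconditional $B$ and all $M$ with $\mathrm{Gr}(M)\le2^n$,*
$$\sup H_\varepsilon(M\cap B,l_B^m)\asymp n\left(\log\frac1\varepsilon+\log^*\mu\right).$$

In geometric terms, any $N\ge2$ points at mutual distances at least $3/4$ in an unconditional unit ball have a translate that meets at least $N^{c/\log^*N}$ orthants, and the order of this exponent cannot be improved. We do not determine the best coefficient of $n\log^*\mu$. By (2) and (3), it lies between $1/2$ and $1$.

There are two natural settings in which the iterated logarithm is absent.

**Theorem 1.2** *If $B$ is symmetric and $\mathrm{Gr}(M)\le2^n$, then*
$$N_\varepsilon(M\cap B,l_B^m)\le\left(2^{13}/\varepsilon\right)^n .$$

A coordinate subspace of dimension $n$ has growth number $2^n$, and its unit ball has covering number at least $\varepsilon^{-n}$. Thus the exponent $n$ is exact.

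For a general norm, the growth number in one fixed basis gives little information. For example, enumerate $\{0\}\times\{0,1\}^{m-1}$ as $y_1,y_2,\dots$ and put $x_j=y_j+(j,\dots,j)$. These $2^{m-1}$ points increase coordinatewise, so their growth number is at most $m+1$. Yet they are 1-separated in the unit ball of the norm $\max\{2^{-m}|z_1|,\ \max_i|z_i-z_1|\}$. We therefore define
$$\mathrm{Gr}^*(M)=\max_T\mathrm{Gr}(TM),$$
where $T$ runs over all linear maps of $\mathbb R^m$ into itself.

**Theorem 1.3** *Let $B$ be the unit ball of any norm on $\mathbb R^m$. If $\mathrm{Gr}^*(M)\le2^n$, then*
$$H_\varepsilon(M\cap B,l_B^m)\le c\,n\left(1+\frac{\log(1/\varepsilon)}{\log(2m/n)}\right). \tag{4}$$
*If $2^n>m$, then for every $B$ this order is attained by some such $M$.*

These two theorems repair both uses of (1) in [6]. For ridge functions, (1) is applied in $l_q^m$ [6, (23)], and Theorem 1.2 covers this case. The other use is for polynomial manifolds [6, (10)]. A linear image of such a manifold is a manifold of the same type, so the bound given there for $\mathrm{Gr}$ applies equally to $\mathrm{Gr}^*$. Theorem 1.3 then gives the required step, now for every norm.

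Finally, we compare sign counting and entropy as methods for proving lower bounds in approximation. For a bounded set $W$, put $\operatorname{dist}(W,M)=\sup_{w\in W}\inf_{x\in M}\|w-x\|$ and
$$e_n(W)=\inf_{|M|\le2^n}\operatorname{dist}(W,M),\qquad g_n(W)=\inf_{\mathrm{Gr}(M)\le2^n}\operatorname{dist}(W,M).$$
Define $g_n^*(W)$ in the same way using $\mathrm{Gr}^*$. The $e_n$ are the entropy numbers, and the $g_n$ are analogous to the pseudo-dimension widths of Maiorov and Ratsaby [7]. Clearly $g_n\le g_n^*\le e_n$. The converse takes the form of Carl's inequality [1].

**Theorem 1.4** *Let $r>0$, $n\ge2$ and $W\subset B\subset\mathbb R^m$.*

1. *If $B$ is unconditional and $g_k(W)\le k^{-r}$ for all $k\ge1$, then $e_n(W)\le c_r(\log^*n/n)^r$. For all sufficiently large $n$ there are $m$, $B$ and $W$ satisfying these assumptions with $e_n(W)\ge c_r'(\log^*n/n)^r$.*
2. *If $B$ is symmetric and $g_k(W)\le k^{-r}$ for all $k\ge1$, or if the norm is arbitrary and $g_k^*(W)\le k^{-r}$ for all $k\ge1$, then $e_n(W)\le c_rn^{-r}$.*

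Throughout, $c,c_1$ are positive absolute constants, and $c_r,c_r'>0$ depend only on $r$. The symbol $\asymp$ denotes equality up to absolute constant factors. We write $[k]=\{1,\dots,k\}$, and $1_S$ is the indicator vector of a set $S$ of coordinates. Products and inequalities of vectors are coordinatewise. The numbers $\mathrm{Gr}$ and $\mathrm{Gr}^*$ are invariant under translations and positive dilations, and do not increase on passing to subsets.

## 2 Estimating the envelope by the growth number

In this section $B$ is unconditional and $B_+=\{x\in B:x\ge0\}$. The *envelope* $\sup F$ of a finite nonempty set $F$ is its coordinatewise maximum. A set whose envelope has bounded norm is easy to cover by repeated bisection. The main task is to find a large subset with such an envelope. Put $L_*=2^{14}$.

**Theorem 2.1** *Let $1\le n\le m$, and let $F\subset B_+$ be finite and nonempty with $\mathrm{Gr}(F)\le2^n$. Then there is $F'\subset F$ such that*
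$$|F'|\ge2^{-n(\log^*\mu+5)}|F|,\qquad \|\sup F'\|\le2^{L_*}.$$

We first obtain two rough bounds on the envelope. We then show that, at the cost of about one factor $2^n$, the norm of the envelope can be replaced by roughly its logarithm.

**Lemma 2.2** *Let $F$ be as in Theorem 2.1.*

1. *We have $\|\sup F\|\le2^n$.*
2. *For every $S\subset[m]$ there is $F'\subset F$ with $|F'|\ge2^{-4n}|F|$ and $\|1_S\sup F'\|\le1+|S|/n$.*

*Proof* Put $b=\sup F$. The vector $\operatorname{sgn}(x-b)$ records the coordinates in which $x$ attains the maximum. Choose one point of $F$ for each such vector. The sum of the chosen points dominates $b$, which proves the first statement.

For the second, let $u\in B_+$ be the mean of $F$. Remove from $S$ the coordinates with $u_i=0$, since all points of $F$ vanish there. We may assume that $S$ is still nonempty. Put $t=|S|/n$ and
$$k_i(x)=\left\lfloor \frac{x_i}{tu_i}\right\rfloor,\qquad i\in S.$$
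The mean of $\sum_ik_i(x)$ is at most $n$, so this sum is at most $2n$ for at least half of the points.

The support of $k(x)$ is determined by $\operatorname{sgn}(x-tu)$, so it takes at most $2^n$ values. On a given support of size $j$ there are $\binom{2n}{j}\le4^n$ positive integer vectors with sum at most $2n$. Hence $k$ is constant on a set $F'$ of at least $2^{-3n-1}|F|$ points. For any $y\in F'$ we have $1_S\sup F'\le y+tu$, and the norm of the right side is at most $1+t$. □

The next lemma is the key step. Its induction is in the spirit of the separating trees of Mendelson and Vershynin [8]. Here we split a set only when the split is very unbalanced. Such a split is useful even if a random threshold seldom detects it.

**Lemma 2.3** *Let $F$ be a finite nonempty set, $L\in\mathbb N$, $\lambda>1$, and $\ell:F\to\{0,\dots,L\}^m$. Suppose that for every $a\in[L]^m$ the vector $\operatorname{sgn}(\ell(x)-a)$ takes at most $G$ values on $F$. Then there is $F'\subset F$ with*
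$$|F'|\ge G^{-\lambda/(\lambda-1)}|F|$$
*such that, for every $i$, the maximum of $\ell_i$ on $F'$ is attained by at least $L^{-\lambda}|F'|$ points of $F'$.*

*Proof* Call a nonempty subset of $F$ *flat* if it has the last property. Singletons are flat. Let $s$ be the largest size of a flat subset, and put $\gamma=1-1/\lambda$.

For $A\subset F$, let $P(A,a)$ be the number of values of $\operatorname{sgn}(\ell(x)-a)$ on $A$. Let $\Phi(A)$ be the average of $P(A,a)$ over $a\in[L]^m$. We prove by induction on $|A|$ that every nonempty $A\subset F$ satisfies
$$\Phi(A)\ge(|A|/s)^\gamma. \tag{5}$$

If $A$ is flat, the right side is at most 1, so (5) holds. Otherwise some $\ell_i$ attains its maximum $t$ on a subset $A_1\subset A$ with $|A_1|=p|A|$, where $0<p<L^{-\lambda}$. The set $A_0=A\setminus A_1$ is nonempty, so $t\ge1$.

When $a_i=t$, the sign vectors from $A_0$ and $A_1$ differ in coordinate $i$. Therefore
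$$P(A,a)\ge P(A_0,a)+1_{\{a_i=t\}}P(A_1,a).$$
Since $\ell_i$ is constant on $A_1$, the number $P(A_1,a)$ does not depend on $a_i$. Averaging and applying the induction hypothesis, we get
$$\Phi(A)\ge\Phi(A_0)+\frac{\Phi(A_1)}L\ge\left(\frac{|A|}s\right)^\gamma\left((1-p)^\gamma+\frac{p^\gamma}L\right).$$
Now $(1-p)^\gamma\ge1-p$, and $p^\gamma/L\ge p$ because $p^{-1/\lambda}>L$. This proves (5).

Taking $A=F$ gives $G\ge(|F|/s)^\gamma$, so a largest flat subset has the required size. □

**Lemma 2.4** *Let $F$ be as in Theorem 2.1, and suppose that $\|\sup F\|\le2^L$ with $L\in\mathbb N$. For every $\lambda>1$ there is $F'\subset F$ such that*
$$|F'|\ge2^{-n\lambda/(\lambda-1)}|F|,\qquad\|\sup F'\|\le1+2L^\lambda.$$

*Proof* Put $b=\sup F$. Let $\ell_i(x)$ be the number of $k\in[L]$ for which $x_i\ge2^{k-1-L}b_i$. For $k\in[L]$, the inequality $\ell_i(x)\ge k$ is equivalent to $x_i\ge2^{k-1-L}b_i$. Hence Lemma 2.3 applies with $G=2^n$. Let $F'$ be the resulting set and $u\in B_+$ its mean.

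Fix $i$, and let $t$ be the maximum of $\ell_i$ on $F'$. Every $x\in F'$ satisfies $x_i\le2^{t-L}b_i$. If $t\ge1$, we also have $u_i\ge L^{-\lambda}2^{t-1-L}b_i$. Combining the cases $t=0$ and $t\ge1$ gives
$$\sup F'\le2^{-L}b+2L^\lambda u .$$
Taking norms completes the proof. □

*Proof of Theorem 2.1* Put $L_0=\lceil\mu\rceil$, so that $\log^*L_0=\log^*\mu$. Apply the first part of Lemma 2.2 if $\mu=n$, and the second part with $S=[m]$ otherwise. We obtain $F_0\subset F$ with $|F_0|\ge2^{-4n}|F|$ and $\|\sup F_0\|\le2^{L_0}$.

Suppose that $\|\sup F_j\|\le2^{L_j}$ and $L_j>L_*$. Put $y_j=\log L_j>14$ and $L_{j+1}=\lfloor2y_j^2\rfloor$. Lemma 2.4 with $\lambda=1+y_j$ gives $F_{j+1}\subset F_j$ such that
$$|F_{j+1}|\ge2^{-n(1+1/y_j)}|F_j|,\qquad \|\sup F_{j+1}\|\le2^{2+y_j+y_j^2}\le2^{L_{j+1}}.$$

To count the steps, put $\psi(L)=\sqrt L/4$. Since $y_j>14$, we have $\psi(L_j)>1$ and
$$\psi(L_{j+1})\le\frac{\sqrt2}4y_j\le\frac{y_j}2-2=\log\psi(L_j).$$
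Thus $\log^*\psi(L_j)$ decreases at every step. The process stops at an index $J\le\log^*\mu$ with $L_J\le L_*$.

Moreover, $\log L_{j+1}\le1+2\log y_j\le\frac23y_j$, and therefore $\sum_{j<J}1/y_j\le3/14<1$. It follows that $|F_J|\ge2^{-n(J+5)}|F|$, and we take $F'=F_J$. □

## 3 Bisection and random orthants

For a symmetric norm, a bounded envelope is not needed. The small coordinates can be treated by a single random threshold.

**Theorem 3.1** *Let $B$ be symmetric, $1\le n\le m$, and let $F\subset B_+$ be finite and nonempty with $\mathrm{Gr}(F)\le2^n$. For every integer $k\ge0$ there is a subset of $F$ with at least $2^{-(k+7)n}|F|$ points and diameter at most $12\cdot2^{-k}$.*

We use two elementary lemmas. Write $[a,a+b]$ for the box $\{x:a\le x\le a+b\}$.

**Lemma 3.2** *Let $F\subset[a,a+b]$ be finite and $\mathrm{Gr}(F)\le2^n$. For every integer $k\ge0$, some box $[a',a'+2^{-k}b]$ contains at least $2^{-kn}|F|$ points of $F$.*

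*Proof* Partition $F$ according to $\operatorname{sgn}(x-a-b/2)$. There are at most $2^n$ parts, each in a box with diagonal $b/2$. Keep the largest part and repeat. □

**Lemma 3.3** *Let $\xi$ be a random function on a finite nonempty set $F$ that always takes at most $2^n$ values, $n\ge1$. Suppose that $\rho\ge0$ and*
$$\mathbb P\{\xi(x)=\xi(y)\}\le e^{-\rho(x,y)},\qquad x,y\in F.$$
*Then for some $x\in F$, at least $4^{-n}|F|$ points $y\in F$ satisfy $\rho(x,y)\le2n$.*

*Proof* By the Cauchy–Schwarz inequality, $\xi(x)=\xi(y)$ for at least $2^{-n}|F|^2$ ordered pairs. Hence for some $x$ the average of $e^{-\rho(x,y)}$ over $y$ is at least $2^{-n}$. The points with $\rho(x,y)>2n$ contribute at most $4^{-n}$ to this average. The remaining points therefore form a proportion at least $2^{-n}-4^{-n}\ge4^{-n}$. □

We apply this lemma to random thresholds and random hyperplanes, both of which are familiar from hashing and dimension reduction [2, 4, 10].

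*Proof of Theorem 3.1* Put $\tau=1/\|1_{[n]}\|$. By symmetry, a point of $B_+$ has fewer than $n$ coordinates that are at least $2\tau$. Keeping a proportion $2^{-n}$ of $F$, we may assume that the set $S$ of these coordinates is the same for all points. By Lemma 2.2, keeping a further proportion $2^{-4n}$, we may assume that $\|1_S\sup F\|\le2$. Thus $F\subset[0,b]$, where
$$b=1_S\sup F+2\tau1_{S^c}.$$

Put $\delta=2^{-k}$. By Lemma 3.2, keeping a further proportion $2^{-kn}$, we may assume that $F\subset[a,a+\delta b]$.

For $i\notin S$ choose $z_i$ independently and uniformly in $[a_i,a_i+2\delta\tau]$, and put $z_i=0$ for $i\in S$. The function $\xi(x)=\operatorname{sgn}(x-z)$ satisfies
$$\mathbb P\{\xi(x)=\xi(y)\}=\prod_{i\notin S}\left(1-\frac{|x_i-y_i|}{2\delta\tau}\right)\le e^{-\rho(x,y)},\qquad \rho(x,y)=\sum_{i\notin S}\frac{|x_i-y_i|}{2\delta\tau}.$$
Lemma 3.3 gives a point $x$ such that $\rho(x,y)\le2n$ for a proportion at least $2^{-2n}$ of the remaining points $y$.

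For such $y$, the vector $v=1_{S^c}|x-y|/(4\delta\tau)$ has coordinates in $[0,1]$ with sum at most $n$. It is therefore a convex combination of indicators of sets of size at most $n$. By symmetry, $\|v\|\le1/\tau$. Consequently,
$$\|x-y\|\le\delta\|1_Sb\|+4\delta\tau\|v\|\le6\delta .$$
These points $y$ form the required subset. □

If the coordinate system may vary, one random step multiplies the Euclidean radius by a factor of order $n/m$.

**Proposition 3.4** *Let $F$ be a finite nonempty subset of a Euclidean ball of radius $R$ in $\mathbb R^m$, with $\mathrm{Gr}^*(F)\le2^n$, $n\ge1$. Then some Euclidean ball of radius $4\pi Rn/m$ contains at least $4^{-n}|F|$ points of $F$.*

*Proof* We may assume that the given ball is the unit ball. Let $\xi(x)=\operatorname{sgn}(Tx-a)$, where the $m\times m$ matrix $T$ and the vector $a$ have independent standard Gaussian entries.

Let $\alpha$ be the angle between $(x,1)$ and $(y,1)$ in $\mathbb R^{m+1}$. By rotational invariance, each coordinate of $\xi$ distinguishes $x$ from $y$ with probability $\alpha/\pi$, independently of the other coordinates. The two vectors have length at most $\sqrt2$ and span a parallelogram of area at least $\|x-y\|_2$. Hence $\alpha\ge\sin\alpha\ge\|x-y\|_2/2$. Lemma 3.3 now applies with $\rho(x,y)=m\|x-y\|_2/(2\pi)$. □

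## 4 Sets with small growth number and large entropy

**Theorem 4.1** *Let $\nu\ge1$ and $D_0\ge8$ be integers, and define*
$$D_{j+1}=D_j\,2^{16D_j^{D_j^2+1}}. \tag{6}$$
*For every $J\ge0$ and $m\ge D_J\nu$ there are an unconditional $B\subset\mathbb R^m$ and a set $M\subset B$ of $2^{J\nu}$ points, at mutual distances at least $3/4$, such that*
$$\log\mathrm{Gr}(M)\le\left(1+\frac2{D_0}\right)\nu+3J\log(D_J\nu). \tag{7}$$

The set is built in $J$ steps. Each step places $2^\nu$ copies of the previous set on almost disjoint groups of coordinates, and rescales each coordinate of each copy at random. A single threshold vector can match the scales of only a few copies, so it reveals little about the internal structure of the others. Because the overlaps are small, one norm can keep all the copies bounded and separated.

Fix $\nu$ for the rest of the section.

**Definition 1** Let $D\ge8$ be an integer and $I$ an index set with $|I|=D\nu$. A *$D$-system* is a finite nonempty set $M\subset[1,D)^I$, together with sets $S(x)\subset I$ of size $\nu$ for $x\in M$, such that the seminorms
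$$\varphi_x(z)=\frac1\nu\sum_{i\in S(x)}\frac{|z_i|}{x_i}$$
satisfy $\varphi_x(y)\le1/4$ for all distinct $x,y\in M$. Note that $\varphi_x(x)=1$.

**Lemma 4.2** *Let $M$ be a $D$-system, and put*
$$K=D^2,\qquad R=D^K,\qquad Q=2^{16DR},\qquad D'=DQ.$$
*There is a $D'$-system $M'$ with $|M'|=2^\nu|M|$ and*
$$\mathrm{Gr}(M')\le2^{\nu+1}e^{\nu/D}+(D'\nu)^2\,\mathrm{Gr}(M). \tag{8}$$

*Proof* Let $I'=I\times[Q]$. For $u\in[2^\nu]$ and $i\in I$, choose $\sigma_u(i)\in[Q]$ and $\eta_u(i)\in[K]$ uniformly and independently. Define $T_u:\mathbb R^I\to\mathbb R^{I'}$ by
$$(T_ux)_{(i,j)}=\begin{cases}D^{\eta_u(i)}x_i,& j=\sigma_u(i),\\ 1,& j\ne\sigma_u(i).\end{cases}$$
Put
$$M'=\bigcup_uT_uM,\qquad S(T_ux)=\{(i,\sigma_u(i)):i\in S(x)\}.$$
All coordinates of points of $M'$ lie in $[1,DR)\subset[1,D')$.

*Separation.* For $u\ne v$, the probability that $\sigma_u$ and $\sigma_v$ agree in at least $\nu/(8R)$ places is at most
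$$2^{D\nu}Q^{-\nu/(8R)}=2^{-D\nu}.$$
There are fewer than $4^\nu$ pairs and $D\ge8$. Thus, with probability greater than $1/2$,
$$|\{i:\sigma_u(i)=\sigma_v(i)\}|<\frac\nu{8R}\qquad\text{for all }u\ne v. \tag{9}$$

Assume (9), and take $u\ne v$ and any $x,y\in M$. Coordinate $(i,\sigma_u(i))$ of $T_ux$ is at least $D$. The same coordinate of $T_vy$ equals 1 unless $\sigma_v(i)=\sigma_u(i)$, and it is always less than $DR$. Hence
$$\varphi_{T_ux}(T_vy)\le\frac1D+\frac1{8R}\,R\le\frac14 .$$
In particular $T_ux\ne T_vy$. Within one copy we have $\varphi_{T_ux}(T_uy)=\varphi_x(y)$. Therefore (9) implies that $M'$ is a $D'$-system with $2^\nu|M|$ points.

*The growth number.* Put $G=\mathrm{Gr}(M)$, $A=2^\nu e^{\nu/D}$ and $h=(D'\nu)^2$. For a function $\theta:I'\to[K]$, let
$$Y_u(\theta)=|\{i\in I:\ \eta_u(i)=\theta(i,\sigma_u(i))\}|,\qquad X_u(\theta)=\frac{\min\{2^{Y_u(\theta)},G\}}G .$$
For fixed $\theta$, the variables $Y_u$ are independent and binomial with parameters $D\nu$ and $1/K$. Thus
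$$\sum_u\mathbb EX_u\le\frac{2^\nu}G\left(1+\frac1K\right)^{D\nu}\le\frac AG .$$
Since $2^t\le1+t$ on $[0,1]$, independence gives
$$\mathbb E\,2^{\sum_uX_u}\le e^{A/G}\le2^{2A/G}.$$
By Markov's inequality, $\sum_uX_u$ exceeds $2A/G+h$ with probability at most $2^{-h}$. The number of functions $\theta$ is $K^{D'\nu}\le2^{h-1}$. Hence, with probability at least $1/2$,
$$\sum_u\min\{2^{Y_u(\theta)},G\}\le2A+hG\qquad\text{for all }\theta. \tag{10}$$
Fix an outcome for which both (9) and (10) hold.

Let $a\in\mathbb R^{I'}$. Put $\theta(i,j)=k$ if $a_{(i,j)}\in[D^k,D^{k+1})$ for some $k\in[K]$, and $\theta(i,j)=1$ otherwise. We bound the number of values of $\operatorname{sgn}(T_ux-a)$, $x\in M$, in two ways.

First, this vector is determined by $\operatorname{sgn}(x-a')$, where $a_i'=D^{-\eta_u(i)}a_{(i,\sigma_u(i))}$. It therefore takes at most $G$ values.

Second, only the coordinates $(i,\sigma_u(i))$ of $T_ux$ depend on $x$. Such a coordinate stays in $[D^{\eta_u(i)},D^{\eta_u(i)+1})$. The corresponding sign can vary only if $a_{(i,\sigma_u(i))}$ lies in this interval, in which case $i$ is counted by $Y_u(\theta)$. So there are at most $2^{Y_u(\theta)}$ values.

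Summing over $u$ and using (10), we obtain (8). □

*Proof of Theorem 4.1* The single point $(1,\dots,1)\in\mathbb R^{D_0\nu}$, with any set of $\nu$ coordinates, is a $D_0$-system $M_0$. Lemma 4.2 produces $D_j$-systems $M_j$ with $|M_j|=2^{j\nu}$.

Put $A=2^\nu e^{\nu/D_0}$ and $h=(D_J\nu)^2$. For $j<J$ we have $\mathrm{Gr}(M_{j+1})\le2A+h\,\mathrm{Gr}(M_j)$. By induction, $\mathrm{Gr}(M_J)\le A(h+2)^J$, which gives (7).

Let $M$ be $M_J$, embedded in $\mathbb R^m$ by adding zero coordinates. This does not change the growth number. Define the unconditional norm
$$\|z\|=\max\Big\{\max_{x\in M}\varphi_x(z),\ \|z\|_\infty/D_J\Big\}.$$
Every point of $M$ has norm 1. For distinct $x,y\in M$,
$$\|x-y\|\ge\varphi_x(x)-\varphi_x(y)\ge\tfrac34 .\qquad\square$$

## 5 Proof of the main theorems

We call a set *ε-separated* if the distances between its distinct points exceed ε. A maximal ε-separated subset is an ε-net. For the upper bounds it therefore suffices to estimate the size of a finite ε-separated set $F\subset M\cap B$.

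When $B$ is unconditional, we may also assume that $F\subset B_+$, at the cost of a factor $2^n$. Indeed, keep the largest part of $F$ on which $\operatorname{sgn}x$ is constant, and change the signs of the negative coordinates. Such reflections preserve the growth number of a finite set. To see this, decrease the threshold vector slightly. The sign vectors do not change, and no coordinate of any point then equals the corresponding threshold.

For the lower bounds we use the volume estimate
$$N_\varepsilon(V\cap B,l_B^m)\ge\varepsilon^{-\dim V}, \tag{11}$$
which holds for every linear subspace $V$ and every norm.

*Proof of Theorem 1.1* After the reduction to $B_+$, Theorem 2.1 gives a subset $F'\subset[0,b]$ with $\|b\|\le2^{L_*}$. Apply Lemma 3.2 with $k=L_*+\lceil\log1/\varepsilon\rceil$. The resulting box has diameter at most ε, so it contains at most one point of $F'$. The original set $F$ therefore satisfies
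$$\log|F|\le n+n(\log^*\mu+5)+nk,$$
which proves (2).

To prove (3), assume that $\delta<1/2$. Put $D_0=\lceil4/\delta\rceil$ and $\nu=\lfloor(1-\delta)n\rfloor$. Suppose that $\mu$, and hence $n$, is sufficiently large in terms of $\delta$. Let $J$ be the largest index for which $D_J\le\mu$. Then
$$D_J\nu\le\min\{m,n^2\},\qquad J\le\log n.$$
Theorem 4.1 gives $B$ and $M$ with $\log|M|=J\nu$ and
$$\log\mathrm{Gr}(M)\le(1-\delta/2)n+6\log^2n\le n .$$

It remains to bound $J$ from below. From (6) and $D_j\ge8$,
$$\log\log(D_{j+1}^4)\le(D_j^2+4)\log D_j\le D_j^4 .$$
Hence $\log^*(D_j^4)\le\log^*(D_0^4)+2j$. Since $\mu<D_{J+1}$, it follows that
$$J\nu\ge\tfrac12\left(\log^*\mu-\log^*(D_0^4)-2\right)\big((1-\delta)n-1\big)\ge\left(\tfrac12-\delta\right)n\log^*\mu$$
for large $\mu$. The points of $M$ are more than ε apart, so $H_\varepsilon(M,l_B^m)=\log|M|$.

The upper bound in the third statement follows from (2). For the lower bound, a coordinate subspace of dimension $n$ gives $n\log1/\varepsilon\ge n$ by (11). This suffices when $\mu$ is bounded. For large $\mu$, combine it with (3) for $\delta=1/6$. □

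*Proof of Theorem 1.2* After the reduction to $B_+$, apply Theorem 3.1 with $k=\lceil\log(12/\varepsilon)\rceil$. The resulting subset has diameter at most ε, so it is a single point. Hence
$$\log|F|\le(k+8)n\le n\left(\log\frac1\varepsilon+13\right).\qquad\square$$

For arbitrary norms we need Pisier's theorem on regular $M$-ellipsoids, in the following special case.

**Proposition 5.1** (Pisier [9, Chapter 7]) *For the unit ball $B$ of any norm on $\mathbb R^m$ there is an ellipsoid $\mathcal E$, centered at the origin, with the following property. For every $t\ge1$, the ball $B$ can be covered by at most $2^{c_1m/t}$ translates of $t\mathcal E$, and $\mathcal E$ can be covered by at most $2^{c_1m/t}$ translates of $tB$.*

*Proof of Theorem 1.3* Put $t=m/n$. If $t\le(4\pi)^2$, then (4) follows from the volume bound $|F|\le(1+2/\varepsilon)^m$.

Let $t>(4\pi)^2$. Since $\mathrm{Gr}^*$ is invariant under invertible linear maps, we may assume that $\mathcal E$ is the Euclidean unit ball. Some translate of $t\mathcal E$ contains at least $2^{-c_1n}|F|$ points of $F$. Each application of Proposition 3.4 multiplies the radius by $4\pi/t\le t^{-1/2}$. After
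$$k=\left\lceil4+\frac{2\log(2/\varepsilon)}{\log t}\right\rceil$$
applications, at least $2^{-c_1n-2kn}|F|$ points lie in a translate of $\frac{\varepsilon}{2t}\mathcal E$. This translate is covered by at most $2^{c_1n}$ translates of $\frac\varepsilon2B$, each containing at most one point of $F$. Thus $\log|F|\le2(c_1+k)n$, which proves (4).

Now suppose that $2^n>m$. By (11), the ball $B$ contains a $\frac12$-separated set of $2^n$ points. This set has $\mathrm{Gr}^*\le2^n$ and entropy $n$.

Next, let $V$ be a subspace of dimension $k\ge1$. Counting the cells of an arrangement of $m$ hyperplanes in $V$ gives
$$\mathrm{Gr}^*(V)\le\sum_{j\le k}\binom mj\le\left(\frac{em}k\right)^k.$$
Put $\kappa=n/(8\log2t)$. Then
$$\kappa\log(em/\kappa)=\kappa\log(8et\log2t)\le n.$$
If $\kappa\ge1$, take $k=\lfloor\kappa\rfloor$. Otherwise take $k=1$ and use $m+1\le2^n$. In both cases $\mathrm{Gr}^*(V)\le2^n$, and (11) gives entropy at least $\frac\kappa2\log1/\varepsilon$. The larger of the two examples has the order stated in (4). □

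*Proof of Theorem 1.4* Put $\delta_j=2^{-jr}$. Under the assumptions of the first statement, choose sets $M_j$ with $\log\mathrm{Gr}(M_j)\le2^j$ such that every point of $W$ is within $2\delta_j$ of a point of $M_j$. We construct coverings of $W$ by $N_j$ balls of radius $3\delta_j$, starting with $N_0=1$.

Consider a ball of radius $3\delta_{j-1}$ in the previous covering. The points of $W$ in it are within $2\delta_j$ of the part of $M_j$ in the concentric ball of radius $5\delta_{j-1}$. Cover this part by balls of radius $\delta_j$, using (2) with $\varepsilon=2^{-r}/5$ and with $\min\{2^j,m\}$ in place of $n$. Then triple the radii. As long as $2^j\le n$, this gives
$$\log N_j\le\log N_{j-1}+2^j\Lambda,\qquad\Lambda=r+c+\log^*n.$$
Hence $\log N_j\le2^{j+1}\Lambda$.

If $n\ge2\Lambda$, take the largest $j$ with $2^{j+1}\Lambda\le n$. Then
$$e_n(W)\le3\delta_j\le3(4\Lambda/n)^r.$$
If $n<2\Lambda$, the same bound follows from $W\subset B$. This proves the upper bound in the first statement. For the second statement, use Theorem 1.2 or Theorem 1.3 in place of (2). Then $\Lambda$ may be taken to depend only on $r$.

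It remains to prove sharpness. For large $n$, put $k=\lceil4n/\log^*n\rceil$ and $m=k^2$. We have $\log^*k\ge\log^*n-1$. Theorem 1.1 gives an unconditional $B$ and a set $M\subset B$, with mutual distances at least $3/4$, such that
$$\mathrm{Gr}(M)\le2^k,\qquad\log|M|\ge\tfrac13k\log^*k>n.$$

Let $W=k^{-r}M$. Approximation by the origin gives $g_j(W)\le j^{-r}$ for $j\le k$, and $g_j(W)=0$ for $j\ge k$. For any set of at most $2^n$ points, two points of $W$ share a nearest point. Therefore
$$e_n(W)\ge\tfrac38k^{-r}\ge c_r'\left(\frac{\log^*n}n\right)^r.\qquad\square$$
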